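# Equilibrium Portfolio Selection for Smooth Ambiguity Preferences: Exponential Utility and Sub-Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with exponential utility trades one stock and learns its constant drift from prices. She has a smooth ambiguity preference whose ambiguity function is a power with exponent $\alpha$. We prove that an equilibrium strategy exists for every sub-Gaussian prior, every horizon and every $\alpha\ge0$, a range that includes all degrees of ambiguity aversion. If the prior has bounded support, an equilibrium exists for every real $\alpha$, and it is unique among continuous, wealth-independent strategies of linear growth. If the prior is Gaussian, this class contains an equilibrium exactly when $\alpha$ exceeds an explicit negative threshold, and it then contains only one.

## 1 Introduction

Continuous-time portfolio theory begins with Merton (1971), whose investor knows the expected return of the stock. When that return has to be learned, expected utility can still be maximized under a general prior; see Karatzas and Zhao (2001) and Bismuth, Guéant and Pu (2019). The smooth ambiguity model of Klibanoff, Marinacci and Mukerji (2005) separates the attitude toward the unknown drift $Z$ from the attitude toward market risk. Terminal wealth $X_T$ is ranked at time $t$ by
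$$\mathbf E\big[\phi\big(\mathbf E[U(X_T)\mid\mathcal F_t^S,Z]\big)\,\big|\,\mathcal F^S_t\big],\tag{1.1}$$
where $\mathcal F^S_t$ is the price history. For nonlinear $\phi$ this criterion is time-inconsistent, so one looks for equilibria in the sense of Björk, Khapko and Murgoci (2017).

Our starting point is Guan, Liang and Xia (2025), cited as [GLX] and quoted from its arXiv version. They prove a verification theorem for sub-Gaussian priors, but construct an equilibrium only for a Gaussian prior. Let $U$ be exponential, $\phi$ a power with exponent $\alpha$, $\sigma$ the volatility and $\sigma_0^2$ the prior variance. Their Theorem 5.5 verifies a closed-form strategy when
$$\alpha>\max\Big\{\alpha^*,\ 1-\frac{\sigma^2}{2\sigma_0^2T}\Big\},\tag{1.2}$$
where $\alpha^*<0$ is the threshold for solvability of their ODEs.

We keep their market and their pair $(U,\phi)$, and obtain three results.

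- An equilibrium exists for **every sub-Gaussian prior**, every horizon and every $\alpha\ge0$ (Theorem 4.4). The prior needs no density, and there is no smallness condition.
- For a prior with bounded support, an equilibrium exists for **every real $\alpha$**. It is unique among continuous, wealth-independent strategies of linear growth (Theorem 4.2).
- For a Gaussian prior, that class contains an equilibrium **if and only if $\alpha>\alpha^*$**, and the equilibrium is then unique (Theorem 5.1). In particular, the second restriction in (1.2) can be dropped.

For unbounded non-Gaussian priors, we prove neither uniqueness nor existence when $\alpha<0$.

The closest later work is Guan, Guo and Xia (2027). They treat CRRA utilities, which are not considered here, and find an existence threshold for a Gaussian prior within the class of affine strategies. Balter, Mahayni and Schweizer (2021) study time consistency for state-independent strategies. Optimal strategies under smooth ambiguity with learning are studied by Bäuerle and Mahayni (2024) and Borgonovo et al. (2026). We know of no earlier construction of an equilibrium for (1.1) in this model with nonlinear $\phi$ and a general prior.

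For a general prior, the equilibrium equations form a quadratic parabolic system with one equation for each value of the drift, and with unbounded data. We control this system by Lyapunov functions, as Xing and Žitković (2018) do for finite systems, following Bensoussan and Frehse. Two local tools are also borrowed. The Hölder estimate under an energy bound on the drift follows an idea of Jackson (2024). The gradient estimate uses Kruzhkov's doubling of the space variable; see Andrews and Clutterbuck (2009). Both are proved below in the form we need.

Section 2 sets up the problem and Section 3 gives a verification theorem. Section 4 treats general priors and Section 5 the Gaussian prior. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Financial Market

Fix a horizon $T>0$. The bond pays a constant rate $r_0$, and the stock satisfies $dS_t=S_t(Z\,dt+\sigma\,dW_t)$ with $\sigma>0$. The drift $Z$ is unobserved and independent of the Brownian motion $W$. Let $\mu$ be the law of $\Theta=(Z-r_0)/\sigma$. Throughout, $\mu$ is sub-Gaussian:
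$$\int e^{\eta\theta^2}\mu(d\theta)<\infty\quad\text{for some }\eta>0.\tag{2.1}$$
This is the standing assumption of [GLX].

Observing $S$ amounts to observing $Y_t=\Theta t+W_t$. For $z=(t,y)$ put
$$L^\theta(z)=e^{\theta y-\theta^2t/2},\qquad F=\int L^\theta\,\mu(d\theta).$$
Given $Y_t=y$, the posterior is $\mu_z(d\theta)=L^\theta(z)\mu(d\theta)/F(z)$. Under $\mathbb P_z$, with expectation $\mathbf E_z$, the process $Y$ is a driftless Brownian motion started from $y$ at time $t$. We write $\mathbb P^b_z$ and $\mathbf E^b_z$ when a drift $b(s,Y_s)$ is added.

### 2.2 Trading Strategies

Let $k>0$ be the risk aversion and $\pi_s$ the amount held in the stock. In terms of $u_s=k\sigma e^{r_0(T-s)}\pi_s$, wealth satisfies
$$kX_T=ke^{r_0(T-t)}X_t+\int_t^Tu_s\,dY_s .$$
A *strategy* is a continuous function $p$ on $[0,T]\times\mathbb R$, used as $u_s=p(s,Y_s)$. It has *linear growth* if $|p|\le C(1+|y|)$.

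Strategies are tested against a much larger class. A *deviation* at $z$ is a process $u$, progressively measurable with respect to $Y$ and almost surely square integrable in time, such that
$$\limsup_{s\downarrow t}\mathbf E_z[u_s^4;\,s<\tau_1]<\infty.\tag{2.2}$$
Here $\tau_r$ is the first time at which $|Y_s-y|\vee|\int_t^su\,dY|$ reaches $r$. Every locally bounded feedback $\pi(t,x,y)$ whose wealth equation has a strong solution gives a deviation. So does every strategy admitted by [GLX, Definition 5.1].

### 2.3 Preferences and Equilibrium Strategies

Let $U(x)=-e^{-kx}/k$. Let $\phi(x)=-(-x)^\alpha/\alpha$ if $\alpha\neq0$, and $\phi(x)=-\log(-x)$ if $\alpha=0$. The investor is ambiguity averse for $\alpha>1$ and ambiguity seeking for $\alpha<1$. By Girsanov's theorem, (1.1) at wealth $x$ equals
$$J(z,x;u)=\int\phi\Big(U(e^{r_0(T-t)}x)\frac{v^\theta(z;u)}{L^\theta(z)}\Big)\mu_z(d\theta),\qquad v^\theta(z;u)=\mathbf E_z\big[L^\theta(T,Y_T)e^{-\int_t^Tu\,dY}\big].$$
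A strategy $p$ is *admissible* if, at every $z$, $v^\theta(z;p)$ is finite for $\mu$-a.e. $\theta$ and $J(z,x;p)$ is finite.

**Definition 2.1.** An admissible strategy $p$ is an *equilibrium* if, for every $z$ with $t<T$, every $x$ and every deviation $u$ at $z$,
$$\limsup_{h\downarrow0}\frac{J(z,x;p_h)-J(z,x;p)}h\le0,$$
where $p_h$ follows $u$ on $[t,t+h)$ and $p$ afterwards.

## 3 Verification Theorem

Write $\mathcal L=\partial_t+\frac12\partial_{yy}$, $\mathcal L^b=\mathcal L+b\partial_y$ and $Q_r(z)=[t,t+r^2]\times[y-r,y+r]$. Solutions of parabolic equations are understood in $W^{1,2}_{s,\rm loc}$ for all $s<\infty$. Itô's formula holds for such functions (Krylov 1980, Chapter 2).

We use the standard interior estimate (Ladyženskaja, Solonnikov and Ural'ceva 1968, Chapter IV). For an equation with principal part $\mathcal L$ and bounded coefficients, bounds for the solution and the source on $Q_r(z)$ bound the $W^{1,2}_s(Q_{r/2}(z))$ norm. They therefore bound Hölder norms of the solution and of its $y$-derivative.

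Given $p$, abbreviate $v^\theta=v^\theta(\cdot\,;p)$. **For $t>T$ we set $p=0$ and $v^\theta=L^\theta$**, so that $T$ becomes an interior time. If $v^\theta$ is locally bounded, it solves
$$\mathcal Lv-pv_y+\tfrac12p^2v=0,\tag{3.1}$$
because it is an increasing limit of solutions on bounded strips.

For any positive solution $v$ of (3.1), put $f=\log v$, $q=f_y$ and $b=q-p$. Then
$$\mathcal Lf=-\tfrac12b^2,\qquad v(s,Y_s)e^{-\int_t^sp\,dY}=v(z)\,e^{\int_t^sb\,dY-\frac12\int_t^sb^2},\tag{3.2}$$
and the ratio of any other solution to $v$ is annihilated by $\mathcal L^b$. A positive solution with terminal value $L^\theta(T,\cdot)$ equals $v^\theta$ whenever the stochastic exponential in (3.2) is a martingale.

Define
$$G^\theta=(v^\theta)^\alpha(L^\theta)^{1-\alpha},\qquad G=\int G^\theta d\mu,\qquad w^\theta=\frac{G^\theta}G,\qquad\langle g\rangle=\int g^\theta w^\theta\mu(d\theta).$$
Let $\psi_\alpha(x)=(e^{\alpha x}-1)/\alpha$, with $\psi_0(x)=x$. For a constant $C>0$ independent of $h$,
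$$J(z,x;p_h)-J(z,x;p)=-C\langle\psi_\alpha(d_h)\rangle,\qquad d_h^\theta=\log\frac{v^\theta(z;p_h)}{v^\theta(z)}.\tag{3.3}$$
The first-order condition of [GLX, Section 3] becomes
$$p=\langle q\rangle\qquad(t\le T).\tag{3.4}$$

**Theorem 3.1 (Verification Theorem).** *Let $p$ be admissible, with $v^\theta$ locally bounded for $\mu$-a.e. $\theta$. Suppose that $\langle|q|\rangle<\infty$ and that (3.4) holds. Suppose also that at every $z$ one of the following holds for some $\varepsilon>0$:*

*(a) $\alpha>1$, $G$ is locally bounded, and $\langle e^{\varepsilon|\theta|}\rangle(z)<\infty$;*

*(b) $\langle Ke^{\varepsilon\alpha^-K}\rangle(z)<\infty$, where $\alpha^-=\max(-\alpha,0)$ and $K^\theta=1+\sup_{Q_1(z)}|q^\theta|^2+\operatorname{osc}_{Q_1(z)}f^\theta$.*

*Then $p$ is an equilibrium.*

*Proof.* See Appendix A. ∎

We record some identities. Put $j^\theta=q^\theta-\theta$, $\bar\theta=\langle\theta\rangle$ and $\operatorname{Var}j=\langle j^2\rangle-\langle j\rangle^2$. From (3.1),
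$$G^\theta_y=(\alpha j+\theta)G^\theta,\qquad \mathcal LG^\theta=\tfrac\alpha2\big[(\alpha-1)j^2+2pq-p^2\big]G^\theta.\tag{3.5}$$
Under (3.4), integration in $\theta$ gives, for $t<T$,
$$\begin{gathered}\partial_y\log G=\alpha p-(\alpha-1)\bar\theta,\qquad\mathcal LG=\tfrac\alpha2\big[(\alpha-1)\langle j^2\rangle+p^2\big]G,\\ \mathcal L\log G=\tfrac{\alpha-1}2\big[\alpha\operatorname{Var}j+\bar\theta^2\big].\end{gathered}\tag{3.6}$$
We use (3.6) only for bounded priors and under (4.1) below. In both cases differentiation under the integral is legitimate.

## 4 Equilibrium Solutions for General Priors

### 4.1 A Uniqueness Principle

**Proposition 4.1.** *Let $\alpha\in\mathbb R$ and $0\le t_0<T$. Let $p$ be continuous on $[t_0,T]\times\mathbb R$, with locally bounded $v^\theta$, and let it satisfy (3.4) there. Suppose that, for some $C,\varepsilon>0$ and all $\theta\in\operatorname{supp}\mu$,*
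$$|q^\theta|\le C(1+|y|+|\theta|),\qquad\langle e^{4\varepsilon\theta^2}\rangle\le Ce^{Cy^2}.\tag{4.1}$$
*Then every equilibrium of linear growth equals $p$ on $[t_0,T]\times\mathbb R$.*

*Proof.* See Appendix F. ∎

### 4.2 Priors with Bounded Support

**Theorem 4.2.** *If $\mu$ has bounded support, then for every $\alpha\in\mathbb R$ and $T>0$ there is a bounded equilibrium. It satisfies (3.4) and is the only equilibrium of linear growth.*

*Proof.* See Appendix C. ∎

### 4.3 Sub-Gaussian Priors

Now let $\mu$ have unbounded support. Choose $n_0$ with $\mu([-n_0,n_0])>0$. For $n\ge n_0$, let $\mu_n$ be $\mu$ conditioned on $[-n,n]$, and let $p_n$ be the equilibrium for $\mu_n$ given by Theorem 4.2.

Let $I$ be the closed convex hull of $\operatorname{supp}\mu$. Let $I_0$ consist of the interior of $I$ and the atoms of $\mu$, so that $\mu(I_0)=1$.

**Proposition 4.3.** *Let $\alpha\ge0$. The following hold uniformly in large $n$ and locally uniformly in $z$.*

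*(i) $p_n$ and $\log G_n$ are bounded, and so is $f_n^\theta$ for $\theta$ in any compact subset of $I$.*

*(ii) $\langle e^{c|\theta|}+|q_n|^{1+c}\rangle_n$ is bounded for some $c>0$.*

*(iii) For each $\theta\in I_0$, $\mathbb P_z^{b_n^\theta}(\sup_{s\le T}|Y_s|\ge N)\to0$ as $N\to\infty$.*

*(iv) If $\alpha\le1$, then $|f_n^\theta|\le C(1+\theta^2)$ and $|q_n^\theta|\le C(1+\theta^4)$.*

*Proof.* See Appendix D for $\alpha\le1$ and Appendix E for $\alpha>1$. ∎

**Theorem 4.4.** *For every prior satisfying (2.1), every $T>0$ and every $\alpha\ge0$, there is an equilibrium $p$. It satisfies (3.4), so the amount held in the stock is*
$$\pi^*(t,y)=\frac{e^{-r_0(T-t)}}{k\sigma}\,\langle q\rangle(t,y).$$

*Proof.* By Theorem 4.2 we may assume that the support is unbounded. Take a countable dense subset of $I$ that contains any finite endpoint. By (i) and the interior estimate, along a subsequence $v_n^\theta$ converges for every $\theta$ in this set.

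For $t\le T$, the map $\theta\mapsto f_n^\theta+\theta^2T/2$ is convex by Hölder's inequality. Convergence therefore extends to every $\theta\in I$. Call the limit $v^\theta$. By the interior estimate, $v_n^\theta\to v^\theta$ and $q_n^\theta\to q^\theta$ locally uniformly in $z$, boundedly for $\theta$ in compact subsets of $I$.

By (ii), the tails in $\theta$ are uniformly small. Hence $G_n\to G$ and $p_n\to p:=\langle q\rangle$, locally uniformly on $[0,T]\times\mathbb R$. In particular $p$ is continuous.

It remains to identify $v^\theta$ with $v^\theta(\cdot\,;p)$. Let $A_N=\{\sup_{s\le T}|Y_s|<N\}$. By (3.2),
$$\mathbf E_z\big[L^\theta(T,Y_T)e^{-\int_t^Tp_n\,dY};A_N\big]=v_n^\theta(z)\,\mathbb P_z^{b_n^\theta}(A_N).$$
For fixed $N$, the variables on the left are bounded in $L^2$ and converge in probability. Let $n\to\infty$ and then $N\to\infty$. By (iii), $v^\theta(z;p)=v^\theta(z)$ for all $\theta\in I_0$.

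The bounds (i), (ii) and (iv) pass to the limit, so $p$ is admissible. Theorem 3.1 applies, through (a) if $\alpha>1$ and through (b) if $0\le\alpha\le1$. ∎

## 5 The Gaussian Prior: A Sharp Threshold

Let $\mu=N(\hat\theta,1/P_0)$, where $P_0=\sigma^2/\sigma_0^2$. The closed form and the number $\alpha^*$ below are those of [GLX, Section 5], rewritten in our variables. On the interval $\{s\ge0:1+(1-\alpha)s>0\}$ define
$$B(s)=\frac{e^s\,(1+(1-\alpha)s)^{-\alpha/(1-\alpha)}}{P_0+T},$$
with $B=1/(P_0+T)$ if $\alpha=1$. Let $T_\alpha$ be the integral of $1/B$ over this interval.

We have $T_\alpha=\infty$ for $\alpha\ge1$, and $T_\alpha\ge P_0+T$ for $0\le\alpha<1$. On $(-\infty,0]$, $T_\alpha$ increases strictly and continuously from $0$ to $P_0+T$. So there is a unique $\alpha^*<0$ with $T_{\alpha^*}=T$, and $T_\alpha>T$ exactly when $\alpha>\alpha^*$.

For $T-T_\alpha<t\le T$, define $s(t)$ by $\int_0^{s(t)}dx/B(x)=T-t$. From now on $B$ means $B(s(t))$. Put
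$$\ell=\frac1{1+s(t)},\qquad A=\int_t^T\ell^2B^2,\qquad x=y+P_0\hat\theta,\qquad p^*=(A+\ell B)\,x.$$

**Theorem 5.1.** *For the Gaussian prior, an equilibrium of linear growth exists if and only if $\alpha>\alpha^*$. In that case $p^*$ is the only one.*

*Proof.* Put $m=-\int_t^T(1-\ell^2)$ and $P=(1-\alpha+\alpha\ell)/B>0$. Differentiation gives $\ell'=\ell^2B$ and $P'=1-\alpha+\alpha\ell^2$. Hence $P=P_0+t-\alpha m$. Let
$$f^\theta=\log L^\theta+\tfrac12Ax^2+(\ell-1)x\theta+\tfrac12m\theta^2+\tfrac12\int_t^TA .$$
Then $q^\theta=Ax+\ell\theta$, $b^\theta=\ell(\theta-Bx)$ and $\mathcal Lf^\theta=-\frac12(b^\theta)^2$. Since $b^\theta$ grows linearly, the exponential in (3.2) is a martingale, so $e^{f^\theta}=v^\theta(\cdot\,;p^*)$.

The measure $w^\theta\mu(d\theta)$ is $N(Bx,1/P)$. Thus (3.4) and (4.1) hold on $[t_0,T]$ whenever $t_0\ge0$ and $t_0>T-T_\alpha$.

If $\alpha>\alpha^*$, take $t_0=0$. Here $K^\theta\le C(1+\theta^2)$, so Theorem 3.1(b) shows that $p^*$ is an equilibrium. Proposition 4.1 gives uniqueness.

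If $\alpha\le\alpha^*$, then $t_*=T-T_\alpha\ge0$. By Proposition 4.1, an equilibrium of linear growth would equal $p^*$ for $t>t_*$. But $s(t)\to\infty$ as $t\downarrow t_*$, so $A+\ell B\ge\ell B\to\infty$. This contradicts linear growth. ∎

**Remark 5.2.** The numerical examples in [GLX] use $\sigma=0.192$, $\sigma_0=0.121$ and $T=2$. Condition (1.2) then requires $\alpha$ to exceed about $0.37$, which leaves out the value $\alpha=-0.3$ plotted there. For $\alpha<0$, Jensen's inequality gives $T_\alpha\ge(P_0+T)(2-\alpha)^{\alpha/(1-\alpha)}$. Theorem 5.1 therefore covers all $\alpha\ge-1.5$ for these parameters.

**Remark 5.3.** For each $\alpha<0$, we have $T_\alpha<T$ once $\sigma_0$ is large enough. So for every $\alpha$ outside the range of Theorem 4.4, some sub-Gaussian prior admits no equilibrium of linear growth.

## Appendix A. Proof of Theorem 3.1

Fix $z$, a deviation $u$ and $r\in(0,1]$. Put $\xi_s=\int_t^su\,dY$ and $A_h=\{\tau_r>t+h\}$. By (2.2) and the Burkholder–Davis–Gundy inequality, $\mathbb P_z(A_h^c)=O(h^2)$.

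For a positive solution $v$ of (3.1), the drift of $v(s,Y_s)e^{-\xi_s}$ is
$$ve^{-\xi}\big[\tfrac12(u-p)^2-b(u-p)\big].\tag{A.1}$$
Drop the square and stop at $\tau_r$. The continuity of $vb$ at $z$ and the Cauchy–Schwarz inequality give
$$V_h(v):=\frac{\mathbf E_z[v(t+h,Y_{t+h})e^{-\xi_{t+h}};A_h]}{v(z)}\ge1-h\,b(z)\,\bar u_h+o(h).\tag{A.2}$$
Here $\bar u_h=h^{-1}\mathbf E_z\int_t^{\tau_r\wedge(t+h)}(u-p)\,ds$ is bounded and does not depend on $v$. By the Markov property, $e^{d_h^\theta}\ge V_h(v^\theta)$. By (3.3), it suffices to show that $\liminf h^{-1}\langle\psi_\alpha(d_h)\rangle\ge0$.

**Case (a).** We may take $\varepsilon\le1$. Let $v_*(z')=\langle v^\theta(z')/v^\theta(z)\rangle$, with the weights taken at $z$. By Hölder's inequality,
$$v_*(z')\le\Big(\frac{G(z')}{G(z)}\Big)^{1/\alpha}\Big\langle\frac{L^\theta(z')}{L^\theta(z)}\Big\rangle^{1-1/\alpha},$$
which is bounded on $Q_\varepsilon(z)$. By monotone approximation and the interior estimate, $v_*$ solves (3.1) on $Q_{\varepsilon/2}(z)$, and $\partial_yv_*(z)=\langle q\rangle=p(z)$.

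Apply (A.2) to $v_*$ with $r=\varepsilon/2$. Since $\psi_\alpha(x)\ge e^x-1$,
$$\langle\psi_\alpha(d_h)\rangle\ge V_h(v_*)-1\ge o(h).$$

**Case (b).** Take $r=1$. Jensen's inequality and (3.2) give
$$d_h^\theta\ge\log\mathbb P_z(A_h)+\mathbf E_z\big[f^\theta(t+h,Y_{t+h})-f^\theta(z)-\xi_{t+h}\,\big|\,A_h\big]\ge-ChK^\theta .$$
For small $h$, the function $h^{-1}\psi_\alpha(d_h^\theta)+b^\theta(z)\bar u_h$ is therefore bounded below by $-CK^\theta e^{\varepsilon\alpha^-K^\theta}$. By (A.2), its lower limit is nonnegative for a.e. $\theta$. Fatou's lemma and $\langle b\rangle=0$ finish the proof. ∎

## Appendix B. Some Local Estimates

**Lemma B.1.** *Let $v>0$ solve $\mathcal L^av+cv=0$ on $Q_r(z)$. Suppose that $r|a|\le1$, $r^2|c|\le\omega$ and $\operatorname{osc}\log v\le\omega$ there. Then*
$$r|\partial_y\log v(z)|\le16\,\omega(1+\omega).$$
*Consequently, if $r|a|\le1$, every solution of $\mathcal L^a\rho=0$ satisfies $r|\rho_y(z)|\le16\operatorname{osc}_{Q_r(z)}\rho$.*

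*Proof.* Rescale to $r=1$ and $z=0$, and let $\omega>0$. By mollifying $a,c$ and keeping the boundary values, we may assume that $f=\log v$ is smooth. Let $K=4+4\omega$ and $\zeta(s)=4\omega(1-e^{-Ks})$. Consider
$$f(t,y)-f(t,x)-\zeta(|y-x|)-\omega(4y^2+t)$$
on the set $0\le t\le1$, $|y|\le\frac12$, $|x-y|\le1/K$. It is nonpositive if $t=1$, $|y|=\frac12$, $x=y$ or $|x-y|=1/K$.

At a positive maximum we would have $|f_y(t,x)|=\zeta'$ and
$$|f_y(t,y)-f_y(t,x)|\le4\omega,\qquad f_t(t,y)-f_t(t,x)\le\omega,\qquad f_{yy}(t,y)-f_{yy}(t,x)\le2\zeta''+8\omega .$$
Subtract the equations $\mathcal Lf+\frac12f_y^2+af_y+c=0$ at the two points. This gives
$$0\le\zeta''+(2+4\omega)\zeta'+11\omega+8\omega^2=-2\zeta'+11\omega+8\omega^2,$$
which is impossible because $2\zeta'\ge32\omega(1+\omega)/e$. Hence $f(0,0)-f(0,x)\le\zeta(|x|)$, and $|f_y(0,0)|\le\zeta'(0)$.

For the last claim, apply the first to $\rho+\lambda$ and let $\lambda\to\infty$. ∎

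Suppose that $a$ is bounded and $\mathbf E_z\int_t^\tau a^2\le2C_0$ for a bounded stopping time $\tau$. Jensen's inequality, applied to the Girsanov density conditionally on $A\in\mathcal F_\tau$, gives
$$\mathbb P_z^a(A)\ge\mathbb P_z(A)\exp\Big(-\frac{\sqrt{2C_0}+C_0}{\mathbb P_z(A)}\Big).\tag{B.1}$$

**Lemma B.2.** *Let $a$ be bounded on $Q_r(z)$. Suppose that $\mathcal Lf=-\frac12a^2$ there for some $f$ with $\operatorname{osc}f\le C_0$. Then every solution of $\mathcal L^a\rho=0$ satisfies*
$$\operatorname{osc}_{Q_s(z)}\rho\le C(s/r)^\gamma\operatorname{osc}_{Q_r(z)}\rho\qquad(s\le r),$$
*where $C$ and $\gamma\in(0,1]$ depend only on $C_0$.*

*Proof.* Normalize so that $0\le\rho\le1$. Replacing $\rho$ by $1-\rho$ if necessary, we have $\rho(t+r^2,\cdot)\ge\frac12$ on at least half of $[y-r/2,y+r/2]$. From any point of $Q_{r/2}(z)$, Brownian motion leaves $Q_r(z)$ through this set with probability at least a positive absolute constant. By (B.1), $\rho\ge c(C_0)>0$ on $Q_{r/2}(z)$. Now iterate. ∎

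By duality, the two estimates for $\mathcal L^a\rho=0$ also hold for families $(\rho^\theta)$ of solutions, measured in any weighted $L^\alpha$ norm in $\theta$ with $\alpha>1$.

**Bounded solutions.** In the rest of this appendix, $\mu$ has bounded support, and $p$ is bounded, continuous and satisfies (3.4) on some $[t_0,T]\times\mathbb R$. For each real $\theta$, the function $f^\theta-\theta y$ is then bounded on bounded time intervals. So is $q^\theta$, by Lemma B.1. This justifies the uses of Itô's formula on unbounded domains below. For $t\le T$,
$$f^\theta\ge\theta y-\tfrac12\theta^2T,\qquad f^\theta+\tfrac12\theta^2T\text{ is convex in }\theta,\qquad q^\theta\text{ is nondecreasing in }\theta.\tag{B.2}$$
The first two facts are Jensen's and Hölder's inequalities. For the third, let $\theta'>\theta$. Then $v^{\theta'}/v^\theta$ is the $\mathbb P_z^{b^\theta}$-expectation of an increasing function of $Y_T$. It is nondecreasing in $y$, as one sees by merging two independent paths when they meet.

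Put
$$\bar v=\int v^\theta d\mu,\qquad a=\partial_y\log\bar v-p,\qquad\rho^\theta=v^\theta/\bar v,\qquad\kappa^\theta=\partial_y\log\rho^\theta .$$
Then $\mathcal L\log\bar v=-\frac12a^2$ and $\mathcal L^a\rho^\theta=0$. Moreover $a=-\langle\kappa\rangle$ for $t\le T$, and $a=F_y/F$ for $t>T$.

**Lemma B.3.** *Suppose that $\operatorname{osc}\log\bar v\le C_0$ and $|F_y/F|\le C_0$ on $Q_2(z_0)$. Assume one of the following.*

*(a) There is $r_*\in(0,1]$ such that $r\langle|\kappa|\rangle(z)\le\frac14$ whenever $z\in Q_1(z_0)$, $t\le T$, $r\le r_*$ and $r|a|\le1$ on $Q_r(z)$.*

*(b) $\operatorname{osc}_{Q_2(z_0)}f^\theta\le C_0(1+\theta^2)$ for $\theta\in\operatorname{supp}\mu$, and $\langle\theta^6\rangle\le C_0$ on $Q_1(z_0)\cap\{t\le T\}$.*

*Then $|a(z_0)|\le\max(C_0,1/r_*)$, where in case (b) $r_*$ depends only on $C_0$.*

*Proof.* First we show that (b) implies (a). By Lemma B.2,
$$\omega^\theta:=\operatorname{osc}_{Q_r(z)}\log\rho^\theta\le\min\big\{C(1+\theta^2),\ e^{C(1+\theta^2)}r^\gamma\big\}.$$
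Split the integral at $|\theta|=\Lambda\ge1$. Lemma B.1 gives
$$r\langle|\kappa|\rangle\le16\langle\omega(1+\omega)\rangle\le C\Lambda^{-2}+C_\Lambda r^\gamma .$$
Choose $\Lambda$ large and then $r_*$ small.

Now assume (a), and suppose that $|a(z_0)|>\max(C_0,1/r_*)$. Given $z_i\in Q_1(z_0)$ with $|a(z_i)|\ge2^i|a(z_0)|$, put $R_i=1/(2|a(z_i)|)$. The time coordinate of $z_i$ is at most $T$, and $R_i\langle|\kappa|\rangle(z_i)\ge\frac12$. By (a), some $z_{i+1}\in Q_{R_i}(z_i)$ has $|a(z_{i+1})|>2|a(z_i)|$. Since $\sum R_i\le1$, all these points stay in $Q_1(z_0)$. This contradicts the boundedness of $a$. ∎

Once $a$ is bounded on $Q_1(z)$, the interior estimate for $\mathcal L\log\bar v=-\frac12a^2$ bounds $p(z)=\partial_y\log\bar v(z)-a(z)$.

We also need a summation rule. Let $g\ge0$. Suppose that, from every point of the strip $|y-y_0|\le N$, the expected integral of $g$ up to the exit from the strip or time $T$ is at most $K_N$. The strong Markov property gives
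$$\mathbf E_z\int_t^Tg\,ds\le\sum_{N\ge1}K_N\,\mathbb P_z\Big(\sup_{s\le T}|Y_s-y_0|\ge N-1\Big).\tag{B.3}$$

## Appendix C. Proof of Theorem 4.2

Let $\operatorname{supp}\mu\subset[-n,n]$, and put $R^\theta=f^\theta-\theta y+\theta^2T/2$ for $|\theta|\le n$. The system (3.2), (3.4) reads
$$R^\theta(z)=\tfrac12\mathbf E_z\int_t^T(R^\theta_y+\theta-p)^2ds,\qquad p=\langle R_y+\theta\rangle,\qquad w^\theta\propto e^{\alpha R^\theta-\alpha\theta^2(T-t)/2}L^\theta .$$
Work in the space of functions $R$ for which $R$ and $R_y$ are bounded and continuous in $(\theta,t,y)$. The integrand is Lipschitz on bounded subsets of this space. The $y$-derivative of the heat kernel at time $s$ has $L^1$ norm at most $s^{-1/2}$.

The contraction principle therefore gives a solution near $T$. It extends backward as long as $R$ and $R_y$ stay bounded. Since $b^\theta$ is bounded, $e^{f^\theta}=v^\theta(\cdot\,;p)$, and Appendix B applies. It remains to find bounds that do not depend on how far the solution has been extended.

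Let $D=f^n-f^{-n}$. By (B.2) and (3.4), $q^{-n}\le p\le q^n$. Hence
$$|b^\theta|\le D_y\quad(|\theta|\le n),\qquad|\mathcal LD|\le\tfrac12D_y^2 .$$
So $\mathcal Le^{\pm D}\ge0$, which gives $|D-2ny|\le2n^2T$.

Also $\mathcal Le^{2D}\ge e^{2D}D_y^2$. Thus (B.3) applies to $g=D_y^2$, with $y_0=y$ and $K_N=e^{8nN+8n^2T}$. It yields $0\le R^\theta\le C(n,T)$.

Lemma B.3(b) now bounds $a$, and hence $p$, uniformly. Lemma B.1 bounds $q^\theta$ uniformly. So the solution extends to $[0,T]$. It is an equilibrium by Theorem 3.1(b), and Proposition 4.1 gives uniqueness. ∎

## Appendix D. Proof of Proposition 4.3 for $0\le\alpha\le1$

We drop the index $n$ except in $\mu_n$. Constants do not depend on $n$. All the required bounds are explicit for $t>T$, so let $t\le T$.

**Step 1: a comparison function.** For $\theta_0\ge n_0$, let $\nu$ be the probability measure proportional to
$$1_{\{\theta\le\theta_0\}}\,e^{-(1-\alpha)T(\theta^+)^2/2}\mu_n(d\theta).$$
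Then $\nu\le C\mu$, with $C$ independent of $\theta_0$. Put $g=\alpha^{-1}\log\int(v^\theta)^\alpha d\nu$, or $g=\int f^\theta d\nu$ if $\alpha=0$. Let $\hat\nu$ be the probability measure proportional to $(v^\theta)^\alpha\nu$. Then
$$g_y=\int q\,d\hat\nu\le q^{\theta_0},\qquad\mathcal Lg=-\tfrac12(g_y-p)^2-\tfrac{1-\alpha}2\operatorname{Var}_{\hat\nu}q .$$

On $\{\theta\le\theta_0\}$, the density of $w\mu_n$ with respect to $\hat\nu$ is proportional to
$$\exp\big\{(1-\alpha)\big(\theta y-\tfrac12\theta^2t+\tfrac12T(\theta^+)^2\big)\big\}.$$
This is nondecreasing in $\theta$ when $y\ge0$. The remaining mass of $w\mu_n$ lies above $\theta_0$. Since $q^\theta$ is nondecreasing, we obtain $p\ge g_y$ for $y\ge0$.

Let $v$ be any positive solution of (3.1) whose logarithmic derivative satisfies $q\ge q^{\theta_0}$. Then $\Phi=ve^{-g}$ is nondecreasing in $y$, and
$$\mathcal L\Phi\ge(q-g_y)(p-g_y)\,\Phi\ge0\qquad(y\ge0).$$
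By Tanaka's formula,
$$\Phi(s,|Y_s|)\text{ is a local submartingale under }\mathbb P_z.\tag{D.1}$$

Take $v=v^\theta$ with $\theta\ge\theta_0$. Jensen's inequality gives $g(T,y)\ge-C(1+|y|)$. Therefore $\Phi(z)\le\mathbf E_z\,e^{(\theta+C)|Y_T|+C-\theta^2T/2}$. The terms in $\theta^2$ cancel, and
$$f^\theta\le g+C(1+|\theta|)(1+|y|)\qquad(\theta\ge\theta_0).\tag{D.2}$$
By reflection, the same bound holds for $\theta\le-\theta_0$, with a function $g_-$ built from $\{\theta\ge-\theta_0\}$ in place of $g$.

**Step 2: differences in $\theta$.** Let $N\ge1$ and $|y|\le N$. Take $\theta_0=C_1N$ with $C_1$ large, and let $\theta_1$ maximize $f^\theta(z)$ over $|\theta|\le\theta_0$. Since $e^g\le\int v^\theta d\nu$, (2.1) and the two versions of (D.2) give
$$e^g\le v^{\theta_1}+\tfrac12e^{g_-},\qquad e^{g_-}\le v^{\theta_1}+\tfrac12e^g .$$
Hence $f^\theta\le f^{\theta_1}+CN(1+|\theta|)$ for all $\theta$.

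The convexity in (B.2) gives $2f^{\theta_1}\le f^0+f^{2\theta_1}+T\theta_1^2$. So $f^{\theta_1}\le f^0+CN^2$, and
$$f^\theta-f^0\le CN(N+|\theta|).$$
Using convexity again, we get
$$|f^\theta-f^0|\le C(N+|\theta|)^2,\qquad|\partial_\theta f^\theta|\le C(N+|\theta|).\tag{D.3}$$
It follows that $w^\theta\le e^{CN(N+|\theta|)}$. Together with (2.1), these bounds give
$$|\log G-\alpha f^0|+|\log\bar v-f^0|+\log\langle e^{\eta\theta^2/2}\rangle\le CN^2.\tag{D.4}$$

The next two steps bound $f^0=\frac12\mathbf E_z\int_t^T(b^0)^2ds\ge0$ locally.

**Step 3: the bound on $f^0$ for $\alpha>0$.** By (3.6),
$$\log G(z)=\mathbf E_z\log F(T,Y_T)+\tfrac{1-\alpha}2\,\mathbf E_z\int_t^T(\alpha\operatorname{Var}j+\bar\theta^2)\,ds .$$
Both $\log F$ and $\bar\theta^2$ are at most $C(1+y^2)$. By (D.4), it suffices to bound $\mathbf E_z\int\operatorname{Var}j$ when $\alpha<1$.

Put $\lambda=(1-\alpha)/\alpha$. From (3.2) and (3.6),
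$$\begin{aligned}\frac{\mathcal L(w^\theta)^{2/\alpha}}{(w^\theta)^{2/\alpha}}&=2\big(b^\theta+\lambda(\theta-\bar\theta)\big)^2-(b^\theta)^2+\lambda(\bar\theta^2-\theta^2)+(1-\alpha)\operatorname{Var}j\\&\ge(1-\alpha)\operatorname{Var}j-C(\theta^2+\bar\theta^2).\end{aligned}$$
By (D.4), some interval $[-C_2N,C_2N]$ carries at least half of $w\mu_n$ throughout the strip $|y|\le N$. Divide it into $O(N^2)$ intervals $I_i$ of length at most $1/N$, and pick $\vartheta_i\in I_i$.

By (D.3), $\log w^\theta$ has bounded oscillation on each $I_i$. So $\mu_n(I_i)w^{\vartheta_i}$ is comparable to $\langle1_{I_i}\rangle$. The function $\Xi=\sum_i(\mu_n(I_i)w^{\vartheta_i})^{2/\alpha}$ therefore satisfies, on the strip,
$$cN^{-4/\alpha}\le\Xi\le C,\qquad\mathcal L\Xi\ge cN^{-4/\alpha}\operatorname{Var}j-CN^2 .$$
Now apply (B.3) to $\operatorname{Var}j$, with $y_0=0$ and $K_N=CN^{2+4/\alpha}$.

**Step 4: the bound on $f^0$ for $\alpha=0$.** Here $w\mu_n$ is the posterior. Fix $z$ with $|y|\le N$, and in this step let $\nu$ denote the posterior at $z$. We work on $Q_r(z)\cap\{t\le T\}$, with $Nr$ small.

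By (D.4), $\theta/N$ is uniformly sub-Gaussian under $\nu$. So the density of the current posterior with respect to $\nu$ is within $\epsilon=CNr\le1$ of $1$ in $L^2(\nu)$. With $V=\int b^2d\nu$, condition (3.4) gives $|\int b\,d\nu|\le\epsilon\sqrt V$.

Let $m$ be a median of $\nu$. Let $\varsigma(\theta)=\operatorname{sgn}(\theta-m)$, with $\varsigma(m)\in[-1,1]$ chosen so that $\int\varsigma\,d\nu=0$. Put
$$D=\int\varsigma f^\theta d\nu,\qquad A_1=\int(f^m-f^\theta)\,d\nu,\qquad A_2=\int(f^\theta-f^0)\,d\nu .$$
All three are $O(N^2)$ by (D.3). By monotonicity,
$$D_y=\int|b-b^m|\,d\nu=\int\varsigma b\,d\nu\le\int|b|\,d\nu .$$
Hence $\Delta:=V-D_y^2\ge\operatorname{Var}_\nu|b|$. Also $|b^m|\le D_y+\epsilon\sqrt V$, so
$$2\mathcal LA_1=V-(b^m)^2\ge\Delta-3\epsilon V .$$
Next, by the Cauchy–Schwarz inequality,
$$|\mathcal LD|=\tfrac12\Big|\int\varsigma\Big(b^2-\big(\textstyle\int|b|d\nu\big)^2\Big)d\nu\Big|\le\sqrt{\Delta V}.$$
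This gives $\mathcal L(D^2)\ge\frac12V-(1+2D^2)\Delta$.

Take $K=CN^4\ge1+2D^2$, and take $r=cN^{-5}$ so small that $\epsilon\le1/(12K)$. Since $2\mathcal LA_2=(b^0)^2-V$,
$$\mathcal L(4D^2+8KA_1+2A_2)\ge(b^0)^2 .$$
The expected integral of $(b^0)^2$ up to the exit from the cylinder is thus $O(N^6)$.

Restart the construction at each exit point. Each stage lasts the full time $r^2$ with probability bounded below, so the expected number of stages is $O(r^{-2})$. Hence (B.3) applies with $K_N=CN^{16}$.

**Step 5: conclusion.** Now $f^0$ is locally bounded, so (D.3) and (D.4) verify Lemma B.3(b). Thus $p$ is locally bounded. Lemma B.1 gives $|q^\theta|\le C(1+\theta^4)$ locally. This proves (i), (ii) and (iv).

For (iii), let $\chi(z)$ be the $\mathbb P_z^{b^\theta}$-probability of reaching the level $N>|y|$ before $T$. Since $b^\theta$ is nondecreasing in $\theta$, we may assume $\theta\ge n_0$. Use Step 1 with $\theta_0=n_0$.

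On $\{t<T,\ y<N\}$, the function $\chi$ is a positive solution of $\mathcal L^{b^\theta}\chi=0$. It is nondecreasing in $y$ and tends to $0$ as $t\to T$. So (D.1) applies to $v=v^\theta\chi$ until $|Y|$ reaches $N$. With (D.2), this gives
$$e^{f^\theta(z)-g(z)}\chi(z)\le e^{C_\theta N}\,\mathbb P_z\Big(\sup_{s\le T}|Y_s|\ge N\Big).$$
The first factor on the left is locally bounded below, because $e^g\le C\bar v$. The right side tends to $0$. The level $-N$ is treated by reflection. ∎

## Appendix E. Proof of Proposition 4.3 for $\alpha>1$

We keep the conventions on $n$ from Appendix D, and put $\beta=1-1/\alpha$. Unless stated otherwise, bounds are locally uniform in $z$.

**Step 1: bounds for the values.** By (3.6), $\mathcal LG\ge0$, and $G=F$ for $t\ge T$. Hence
$$G\le F,\qquad\mathbf E_z\int_t^TG\,(\langle j^2\rangle+p^2)\,ds\le CF(z).\tag{E.1}$$
Hölder's inequality gives $\bar v\le G^{1/\alpha}F^\beta\le F$. By (B.2), $G$ and $\bar v$ are also bounded away from zero.

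Let $\theta\in I_0$ and $t\le T$. The function
$$\vartheta\mapsto\log w^\vartheta+\tfrac12\big(\alpha T-(\alpha-1)t\big)\vartheta^2$$
is convex. So $w^\vartheta\ge w^\theta e^{-\alpha T\vartheta^2/2}$ on one of the two closed half-lines ending at $\theta$. Both half-lines have positive $\mu$-mass. For large $n$ we obtain
$$w^\theta\le C_\theta\quad\text{on all of }[0,T]\times\mathbb R.\tag{E.2}$$
In particular $v^\theta$ is locally bounded.

Next, suppose that $I$ has a finite left endpoint $\theta_-$. For $y\le0$, two applications of Jensen's inequality give
$$\tfrac12\mathbf E_z\int_t^Ta^2ds=\log\bar v(z)-\mathbf E_z\log F(T,Y_T)\le\log\frac{F(t,y)}{F(T,y)}\le\frac T2\int\theta^2d(\mu_n)_z .$$
The right side is bounded uniformly in $y\le0$, because the posterior lives on $[\theta_-,\infty)$ and increases stochastically with $y$.

By (B.1), from any such point $Y$ stays above $y-1$ until $T$ with $\mathbb P^a_z$-probability at least some $c>0$. Therefore, for every $z$,
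$$\mathbb P_z^a\big(Y_T\le\min(y,0)-i\big)\le(1-c)^i,\qquad i=1,2,\dots$$
For each $\epsilon>0$ and large $n$, we have $\rho^{\theta_-}(T,x)=L^{\theta_-}(T,x)/F(T,x)\le C_\epsilon e^{\epsilon x^-}$. Taking $\epsilon$ small shows that $\rho^{\theta_-}(z)=\mathbf E^a_z\rho^{\theta_-}(T,Y_T)$ is locally bounded.

A finite right endpoint is symmetric. By (B.2), $f^\theta$ is bounded for $\theta$ in compact subsets of $I$.

**Step 2: proof of (iii).** Let $\theta\in I_0$, $b=b^\theta$ and $\Xi=1/w^\theta$. By (3.2) and (3.6),
$$\partial_y\log\Xi=-\alpha b-(\alpha-1)(\bar\theta-\theta),\qquad\mathcal L\log\Xi\ge\tfrac\alpha2b^2+\tfrac{\alpha-1}2(\bar\theta^2-\theta^2).$$
Consequently
$$\frac{\mathcal L^b\Xi}\Xi\ge\frac{\alpha-1}2\Big[(\alpha-1)(b+\bar\theta-\theta)^2+b^2+\bar\theta^2-\theta^2\Big]\ge\frac{\alpha-1}2(b^2-\theta^2).$$
We have $\Xi\ge1/C_\theta$ by (E.2), and $\mathbf E^b_z\Xi(T,Y_T)=\bar v(z)/v^\theta(z)$ is bounded. Itô's formula for $e^{(\alpha-1)\theta^2s/2}\Xi$ now bounds $\mathbf E_z^b\int_t^Tb^2ds$. This bounds $\mathbf E^b_z\sup_{s\le T}|Y_s|$, which proves (iii).

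**Step 3: an averaged moment bound.** Let $G_\pm=\int_{\pm\theta>0}G^\theta d\mu_n$. By (3.5),
$$\mathcal LG^\theta-\alpha pG^\theta_y+\tfrac12\alpha^2p^2G^\theta=\tfrac12\alpha(\alpha-1)(j-p)^2G^\theta\ge0 .$$
Hence $\mathcal L(G_\pm^2)\ge\frac12(\partial_yG_\pm)^2-3\alpha^2p^2G^2$. Also by (3.5),
$$G\langle|\theta|\rangle\le|\partial_yG_+|+|\partial_yG_-|+\alpha G\langle|j|\rangle .$$
These inequalities remain true for $t>T$, where $p=j=0$. If $\tau$ is the exit time from $Q_1(z)$, then (E.1) gives
$$\mathbf E_z\int_t^\tau\langle|\theta|\rangle^2ds\le C.\tag{E.3}$$

**Step 4: pointwise tightness of the weights.** Put
$$H^\theta=(\rho^\theta)^\alpha(L^\theta)^{1-\alpha},\qquad H_A=\int_AH^\theta d\mu_n,\qquad H=H_{\mathbb R}=G/\bar v^\alpha .$$
Then $\langle1_A\rangle=H_A/H$ and $c\le H\le C$. Moreover $\mathcal L\log H\ge0$. This follows from (3.6) for $t<T$, and from $H=F^{1-\alpha}$ for $t>T$. In particular $\mathcal LH\ge0$.

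Fix $z$, $r\le1$ and $A\subset[-1/r,1/r]$. Define $\|g\|_A^\alpha=\int_A|g^\theta|^\alpha L^\theta(z)^{1-\alpha}d\mu_n$. For $s\le r$, $z'\in Q_s(z)$ and $\theta\in A$, we have $|\log L^\theta(z')-\log L^\theta(z)|\le2s/r$. Together with Lemma B.2, this gives
$$\|\rho(z')\|_A^\alpha\le CH_A(z'),\qquad\|\rho(z')-\rho(z)\|_A+|H_A(z')-H_A(z)|\le C(s/r)^\gamma.\tag{E.4}$$

Let $\epsilon\in(0,1)$. Since $\int_0^1ds/s=\infty$, (E.3) provides $s_\epsilon>0$, independent of $n$ and locally of $z$, with the following property. For some $s\in[s_\epsilon,\epsilon^2]$, the point $z'=(t+s^2,Y_{t+s^2})$ satisfies
$$s^2\,\mathbf E_z\big[\langle|\theta|\rangle^2(z');\,\tau>t+s^2\big]\le\epsilon^6 .$$
Take $r=s/\epsilon^2$ and $A=[-1/r,1/r]$. Let $E$ be the event that $|Y-y|\le\epsilon r$ up to time $t+s^2$, so that $\mathbb P_z(E^c)\le\epsilon^2$. By $\mathcal LH\ge0$, (E.4) and Markov's inequality in $\theta$,
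$$H(z)\le\mathbf E_z[H(z');E]+C\epsilon^2\le H_A(z)+C\epsilon^\gamma+Cr\,\mathbf E_z[\langle|\theta|\rangle(z');E]\le H_A(z)+C\epsilon^\gamma .$$
Since $1/r\le1/s_\epsilon$, we conclude that
$$\langle1_{\{|\theta|>\Lambda\}}\rangle\to0\quad\text{as }\Lambda\to\infty,\text{ uniformly in }n\text{ and locally uniformly in }z.\tag{E.5}$$

**Step 5: decay where $a$ is bounded.** Suppose that $r\le1$ and $r|a|\le1$ on $Q_r(z)$. With $x=\partial_y\log H^\theta$, a direct computation gives
$$\mathcal L^aH^\theta=\beta\big[\tfrac12(\theta-x)^2-\alpha a\theta\big]H^\theta .$$
Let $\theta>\Lambda\ge4\alpha/r$. Using $\frac12(\theta-x)^2\ge\Lambda(\theta-x)-\frac12\Lambda^2$, we get
$$(\mathcal L^a+\beta\Lambda\partial_y)H^\theta\ge\tfrac14\beta\Lambda^2H^\theta .$$
This inequality is linear, so it also holds for $H_{(\Lambda,\infty)}$.

For $c=\beta/12$, the function
$$(t',y')\mapsto2e^{-c\Lambda r}\cosh\big(c\Lambda(y'-y)\big)+e^{c\Lambda^2(t'-t-r^2)}$$
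satisfies the reverse inequality. It is at least $1$ on the lateral and terminal sides of $Q_r(z)$. The maximum principle, and the symmetric argument for $\theta<-\Lambda$, give
$$H_{\{|\theta|>\Lambda\}}\le Ce^{-c\Lambda r/2}\quad\text{on }Q_{r/2}(z).\tag{E.6}$$
After enlarging $C$, this holds for all $\Lambda>0$.

Let $A_0=\{r|\theta|\le2\}$, and $A_i=\{2^i<r|\theta|\le2^{i+1}\}$ for $i\ge1$. Apply Lemma B.1 in the norm $\|\cdot\|_{A_i}$ on the cylinder of radius $2^{-i-1}r$. By (E.4) and (E.6), $r\|\rho_y(z)\|_{A_i}\le C2^ie^{-c'2^i}$ for some $c'>0$. Since $\|\rho_y(z)\|_A^\alpha=H\langle|\kappa|^\alpha1_A\rangle$, summing over $i$ yields
$$r\langle|\kappa|^\alpha\rangle^{1/\alpha}(z)\le C.\tag{E.7}$$

**Step 6: conclusion.** In the situation of Step 5, let $1\le\Lambda\le1/r$. On $\{|\theta|\le\Lambda\}$ use Lemma B.1 and (E.4), the latter with outer radius $1/\Lambda$. On the complement use (E.7) and Hölder's inequality. Then
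$$r\langle|\kappa|\rangle(z)\le C(\Lambda r)^\gamma+C\langle1_{\{|\theta|>\Lambda\}}\rangle^\beta .$$
By (E.5), this verifies Lemma B.3(a). So $a$ and $p$ are locally bounded, which completes (i).

Step 5 now applies with a radius $r$ that is fixed on each compact set. Since $q=\kappa+a+p$, the bounds (E.6) and (E.7) give (ii). ∎

## Appendix F. Proof of Proposition 4.1

Write $M=1+|y|+|\theta|$. By (4.1), $\langle\theta^2\rangle+p^2\le C(1+y^2)$ and $|b|\le CM$. By (3.2), $|f|\le CM^2$ and, with $M$ evaluated at $z$,
$$|f^\theta(t+s,y+x)-f^\theta(z)|\le C(|x|+\sqrt s)(M+|x|)+CsM^2.\tag{F.1}$$

Let $\tilde p$ be an equilibrium of linear growth. Mark its associated quantities with a tilde, and put $\Delta=\tilde p-p$ and $\delta^\theta=\tilde f^\theta-f^\theta$. Let $t_1\in[t_0,T]$ be the smallest time such that $\Delta=0$ on $(t_1,T)\times\mathbb R$.

Suppose that $t_1>t_0$. We show that $\Delta=0$ on $[t_1-h,t_1]\times\mathbb R$ for small $h$, which is a contradiction.

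**Step 1: growth bounds.** By (3.2),
$$e^{\delta^\theta(z)}=\mathbf E_z^{b^\theta}\exp\Big(-\int_t^{t_1}\Delta\,dY\Big).$$
Under $\mathbb P_z^{b^\theta}$, Gronwall's inequality gives $\sup|Y|\le C(M+B^*)$, where $B^*$ is the maximal modulus of the driving Brownian motion on $[t,t_1]$. By the Cauchy–Schwarz inequality,
$$e^{2\delta^\theta}\le\mathbf E_z^{b^\theta}e^{C(t_1-t)(M+B^*)^2}.$$
Jensen's inequality gives the corresponding lower bound. For small $h$ we obtain
$$|\delta^\theta(z)|\le C(t_1-t)M^2.\tag{F.2}$$
So $\tilde v^\theta$ is locally bounded and solves (3.1) for $\tilde p$. Lemma B.1, with $r$ of order $1/(1+|y|)$, gives $|\tilde q^\theta|\le CM^5$. Since $\tilde w\propto e^{\alpha\delta}w$, the function $e^{3\varepsilon\theta^2}$ is integrable for $\tilde w\mu$ when $h$ is small.

**Step 2: $\tilde p$ satisfies (3.4).** Fix $z$ with $t_1-h\le t<t_1$. Use the constant deviation $u=\int\tilde q^\theta(z)\tilde w^\theta(z)d\mu$ on $[t,t+s)$, and let $d_s$ be as in (3.3).

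Put $\varepsilon_1=\varepsilon/(2+|\alpha|)$. If $h$ is small, independently of $z$, then (F.1) and (F.2) give
$$|\tilde f^\theta(t+s,y+x)-\tilde f^\theta(z)|\le\varepsilon_1\theta^2+C_z(1+x^2),\qquad 0\le s\le t_1-t.$$
For small $s$, this and (A.1) imply
$$|d_s^\theta|\le\varepsilon_1\theta^2+C_z,\qquad|e^{d_s^\theta}-1|\le C_z\,s\,e^{2\varepsilon_1\theta^2}.$$
Hence $|\psi_\alpha(d_s^\theta)|\le C_zse^{2\varepsilon\theta^2}$. By (A.1) and dominated convergence,
$$\lim_{s\downarrow0}\frac1s\int\psi_\alpha(d_s^\theta)\,\tilde w^\theta d\mu=-\tfrac12\big(u-\tilde p(z)\big)^2 .$$
The equilibrium property forces $\tilde p(z)=u$. Since $\langle b\rangle=0$, this reads
$$\Delta=\frac{\langle e^{\alpha\delta}\delta_y\rangle+\langle(e^{\alpha\delta}-1)b\rangle}{\langle e^{\alpha\delta}\rangle}.\tag{F.3}$$

**Step 3: an energy inequality.** Let $\varphi(x)=\cosh((2+2|\alpha|)x)-1$. Below, $\varphi$ and its derivatives are evaluated at $\delta^\theta$. They satisfy
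$$|\varphi'|\le\tfrac12\varphi'',\qquad(\varphi')^2\le2\varphi\varphi'',\qquad|\varphi'|\le C(\varphi+\sqrt\varphi),\qquad e^{2\alpha\delta}\le\varphi'',\qquad(e^{\alpha\delta}-1)^2\le C\varphi .$$
Put
$$\chi=\exp\Big\{\varepsilon\Big(2-\frac{t_1-t}h\Big)\theta^2-C_1y^2\Big\},\qquad\Omega=(1+\chi)w,$$
where $C_1$ is so large that $\langle\chi\rangle\le C$. Constants in this step do not depend on $h$. By (3.2), (3.6) and (4.1),
$$|\Omega_y|\le CM\Omega,\qquad\mathcal L\Omega\ge\frac\varepsilon h\theta^2\chi w-CM^2\Omega .$$

Define
$$\Phi=\int\varphi\,\Omega\,d\mu,\qquad\Psi=\int M^2\varphi\,\Omega\,d\mu,\qquad\mathcal E=\int\varphi''\delta_y^2\,\Omega\,d\mu .$$
By Step 1 and (4.1), these are locally bounded and $\Phi\le Ce^{Cy^2}$ for small $h$. Since $\tilde b=b+\delta_y-\Delta$, (3.2) gives
$$|\mathcal L\delta|\le\tfrac12\delta_y^2+CM(|\delta_y|+|\Delta|).$$
The product rule, Young's inequality and $|\Delta|\le CM$ now yield
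$$\mathcal L\Phi\ge\tfrac18\mathcal E+\frac\varepsilon h\langle\theta^2\chi\varphi\rangle-C\Psi-C|\Delta|\Psi^{1/2}.\tag{F.4}$$

We claim that $|\Delta|\le C(\mathcal E^{1/2}+\Psi^{1/2})$. If $\Phi\le1$, then $\langle|\delta|\rangle\le C$. The denominator in (F.3) is then bounded below by Jensen's inequality, and the Cauchy–Schwarz inequality gives the claim. If $\Phi>1$, then $|\Delta|\le C(1+|y|)\le C\Psi^{1/2}$.

Also, $\chi\ge1$ whenever $\varepsilon\theta^2\ge C_1y^2$. Hence
$$\Psi\le C(1+y^2)\Phi+C\langle\theta^2\chi\varphi\rangle .$$
For small $h$, (F.4) therefore reduces to $\mathcal L\Phi\ge-C(1+y^2)\Phi$.

Since $\Phi(t_1,\cdot)=0$, stopping when $|Y|=N>|y|$ gives
$$\Phi(z)\le Ce^{CN^2}e^{-(N-|y|)^2/(2h)}.$$
For small $h$, the right side tends to $0$ as $N\to\infty$. Thus $\delta^\theta\equiv0$ for $\mu$-a.e. $\theta$, and $\Delta=0$ by (F.3) and continuity. This is the desired contradiction. ∎

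## References

Andrews, B. and Clutterbuck, J. (2009). Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. *Journal of Differential Equations* 246. arXiv:1306.1278.

Balter, A. G., Mahayni, A. and Schweizer, N. (2021). Time-consistency of optimal investment under smooth ambiguity. *European Journal of Operational Research* 293, 643–657.

Bäuerle, N. and Mahayni, A. (2024). Optimal investment in ambiguous financial markets with learning. *European Journal of Operational Research* 315. arXiv:2303.08521.

Bismuth, A., Guéant, O. and Pu, J. (2019). Portfolio choice, portfolio liquidation, and portfolio transition under drift uncertainty. *Mathematics and Financial Economics* 13, 661–719.

Björk, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. *Finance and Stochastics* 21, 331–360.

Borgonovo, E., Chen, A., Marinacci, M. and Zhu, S. (2026). Nonconcave portfolio choice under smooth ambiguity. arXiv:2603.08552.

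Guan, G., Guo, Z. and Xia, J. (2027). Equilibrium portfolio selection for smooth ambiguity preferences with CRRA utilities. arXiv:2612.47724.

[GLX] Guan, G., Liang, Z. and Xia, J. (2025). Equilibrium portfolio selection for smooth ambiguity preferences. *Mathematics of Operations Research*, doi:10.1287/moor.2023.0112. arXiv:2302.08181.

Jackson, J. (2024). On quasilinear parabolic systems and FBSDEs of quadratic growth. *Annals of Applied Probability* 34. arXiv:2206.08334.

Karatzas, I. and Zhao, X. (2001). Bayesian adaptive portfolio optimization. In *Option Pricing, Interest Rates and Risk Management*. Cambridge University Press.

Klibanoff, P., Marinacci, M. and Mukerji, S. (2005). A smooth model of decision making under ambiguity. *Econometrica* 73, 1849–1892.

Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

Ladyženskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

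Merton, R. C. (1971). Optimum consumption and portfolio rules in a continuous-time model. *Journal of Economic Theory* 3, 373–413.

Xing, H. and Žitković, G. (2018). A class of globally solvable Markovian quadratic BSDE systems and applications. *Annals of Probability* 46. arXiv:1603.00217.
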